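\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Eigenvalues of heat-bath Markov chains\\ with incompatible updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dyer, Greenhill and Ullrich showed that the eigenvalues of a heat-bath chain
are nonnegative. Their result requires all updates to resample from the same
distribution, and we remove this requirement. If the updates agree with a
common distribution up to a factor $\kappa$, and each chooses among at most
$d$ states, then the eigenvalues lie in an explicit ellipse, and every
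interior point of this ellipse occurs. The ellipse is the interval $[0,1]$
when $\kappa=1$, and it lies in the right half-plane for every $\kappa$ when
$d=2$. For $\kappa>(d-1)^2$ it is strictly smaller than the ellipse obtained
from the recent cycle-affinity bound of Kolchinsky, Ohga and Ito. The same
ellipse contains the spectrum of an average of $d$ updates of any size.
We give two applications, and show that a published characterisation of
heat-bath chains by idempotent matrices needs an additional hypothesis.
\end{abstract}

\section{Definitions and the main result}\label{s:result}

Let $\Omega$ be a finite state space, and let $\rho$ be a probability
distribution on a finite set $\mathcal{L}$ of \emph{updates}. Each update
$a\in\mathcal{L}$ is specified by
\begin{itemize}
\item[(I)] a partition of $\Omega$ into \emph{blocks}, where $\Omega_{x,a}$
denotes the block containing $x$, and
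\item[(II)] a probability distribution $\pi_a:\Omega\to(0,1]$.
\end{itemize}
We study the Markov chain with transition matrix
\begin{equation}\label{general}
P=\sum_{a\in\mathcal{L}}\rho(a)\,P_a,\qquad\text{where}\quad
P_a(x,y)=\frac{\pi_a(y)}{\pi_a(\Omega_{x,a})}\,\mathbf{1}(y\in\Omega_{x,a}).
\end{equation}
Thus the chain draws an update $a$ from $\rho$, and resamples the state within
its block using the weights $\pi_a$.

\begin{definition}\label{d:kappa}
Let $\kappa\geq1$. The chain (\ref{general}) is a
\emph{$\kappa$-heat-bath chain} if there is a probability distribution
$\pi:\Omega\to(0,1]$ such that
\begin{equation}\label{kappa}
\frac{\pi_a(y)}{\pi(y)}\leq\kappa\,\frac{\pi_a(x)}{\pi(x)}
\qquad\text{for all $a\in\mathcal{L}$, $x\in\Omega$ and $y\in\Omega_{x,a}$.}
\end{equation}
Its \emph{width} is the size of its largest block.\hfill$\diamond$
\end{definition}

Every chain of the form (\ref{general}) satisfies (\ref{kappa}) for some
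$\kappa$. It need not be reversible, and $\pi$ need not be stationary for it.
In the setting of spin systems these chains are known as pseudo-Gibbs
samplers~\cite{HCMRK}; see~\cite{LSZ,TA} for recent work on their stationary
distributions.

The $1$-heat-bath chains are exactly the heat-bath chains of Dyer, Greenhill
and Ullrich, who proved that their eigenvalues lie in $[0,1]$
\cite[Lemma~1.2]{DGU}. (Related positivity results are due to Liu, Wong and
Kong~\cite{LWK} and to Rudolf and Ullrich~\cite{RU}.) The reason is that all
the $P_a$ are then orthogonal projections for a single inner product. For
$\kappa>1$ there is in general no such inner product.

To state our result, let $\kappa\geq1$ and $d\in\{2,3,\ldots\}\cup\{\infty\}$,
and put
\begin{equation}\label{params}
m=\min\{\sqrt{\kappa},\,d-1\},\qquad
\delta=\frac{m-1}{m+1},\qquad \gamma=\frac{\kappa-m}{\kappa+m},
\end{equation}
\begin{equation}\label{axes}
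S=\frac{1+\delta\gamma}{2}=\frac{\kappa+1}{\kappa+1+m+\kappa/m},\qquad
T=\frac{\delta+\gamma}{2}=\frac{\kappa-1}{\kappa+1+m+\kappa/m}.
\end{equation}
Let $\E(\kappa,d)\subset\mathbb{C}$ be the filled ellipse with centre $1-S$,
real semi-axis $S$ and imaginary semi-axis $T$. It meets the real line in
$[-\delta\gamma,1]$, and its boundary consists of the points
\begin{equation}\label{boundary}
1-S+S\cos2\phi+iT\sin2\phi
=(\cos\phi+i\delta\sin\phi)(\cos\phi+i\gamma\sin\phi).
\end{equation}

\begin{theorem}\label{main}
Let $\kappa\geq1$ and $d\in\{2,3,\ldots\}\cup\{\infty\}$.
\begin{itemize}
\item[\emph{(i)}] Every eigenvalue $\lambda$ of a $\kappa$-heat-bath chain of
width at most $d$ lies in $\E(\kappa,d)$. In particular,
\[
\re\lambda\ \geq\ -\delta\gamma\ =\
\begin{cases}
-\left(\dfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2
 &\text{if }\kappa\leq(d-1)^2,\\[2.5ex]
-\dfrac{d-2}{d}\cdot\dfrac{\kappa-d+1}{\kappa+d-1}
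 &\text{if }\kappa\geq(d-1)^2.
\end{cases}
\]
\item[\emph{(ii)}] The same holds for a $\kappa$-heat-bath chain of any width,
provided that $\rho(a)\geq1/d$ for all $a\in\mathcal{L}$.
\item[\emph{(iii)}] Every interior point of $\E(\kappa,d)$ is an eigenvalue of
some $\kappa$-heat-bath chain of width at most $d$. If $\kappa\geq(d-1)^2$
then $-\delta\gamma$ is an eigenvalue of such a chain which has $d$ equally
likely updates and a symmetric transition matrix.
\end{itemize}
\end{theorem}

Since $\E(1,d)=[0,1]$, the case $\kappa=1$ is \cite[Lemma~1.2]{DGU}. The case
$d=2$ shows that a chain of width two has no negative eigenvalues, whatever
the distributions $\pi_a$. By (iii), negative eigenvalues occur for every
other pair $(\kappa,d)$. Parts (i) and (ii) are proved in
Section~\ref{s:inequality}, and part (iii) in Section~\ref{s:extremal}.

The closest earlier result is due to Kolchinsky, Ohga and Ito~\cite{KOI}, who
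proved a conjecture of Uhl and Seifert~\cite{US} on Markov generators with
bounded cycle affinity. (A weaker form appears in~\cite{XKDI}.) Their theorem
implies the following. If $M$ is stochastic and
$\mu(x)M(x,y)\leq K\mu(y)M(y,x)$ for some positive vector $\mu$ and all $x,y$,
then the eigenvalues of $M$ lie in the ellipse with centre $0$, real semi-axis
$1$ and imaginary semi-axis $(K-1)/(K+1)$. Splitting a transition of
(\ref{general}) into a move from a state to a block and a move from a block to
a state produces such a matrix $M$, with $K=\sqrt\kappa$. Squaring its
eigenvalues places the spectrum of $P$ in $\E(\kappa,\infty)$.

For $\kappa\leq(d-1)^2$, therefore, the inclusions (i) and (ii) can be deduced
from~\cite{KOI}, although our proof does not use that paper. What is new in
this range is that width $d$ already suffices to fill the ellipse. For
$\kappa>(d-1)^2$ the inclusions are new as well: by (\ref{axes}), the region
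$\E(\kappa,d)$ is a strictly smaller copy of $\E(\kappa,\infty)$, contracted
towards the point $1$. As $\kappa\to\infty$ the region $\E(\kappa,\infty)$
tends to the unit disc and carries no information, while $\E(\kappa,d)$ tends
to the disc with centre $1/d$ and radius $1-1/d$.

\subsection{Implications for the mixing time}\label{ss:mixing}

Consider a chain as in Theorem~\ref{main}(i) or (ii) which is ergodic, and
reversible with respect to some distribution $\mu$. Write $\lambda_1$ for its
second-largest eigenvalue and $\lambda_\ast$ for the largest modulus of an
eigenvalue other than $1$. By \cite[Proposition~1]{sinclair}, the mixing time
satisfies
$\tau(\eps)\leq\lceil(1-\lambda_\ast)^{-1}\ln(1/(\eps\mu_{\min}))\rceil$.
Since $1-\delta\gamma\geq1-\delta=2/(m+1)$, our theorem gives
\[
\frac{1}{1-\lambda_\ast}\leq
\max\left\{\frac{1}{1-\lambda_1},\ \frac{\min\{\sqrt\kappa+1,\,d\}}{2}\right\}.
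\]
So there is no need to pass to the lazy chain $(I+P)/2$ if either $\kappa$ or
$d$ is of moderate size.

There is a similar conclusion without reversibility. As $T\leq S$, the ellipse
lies in the disc $|\lambda-(1-S)|\leq S$. Hence every eigenvalue satisfies
\[
1-|\lambda|^2\ \geq\ (1-\delta\gamma)(1-\re\lambda)\ \geq\
\frac{2}{m+1}\,(1-\re\lambda).
\]
Here $1-\re\lambda$ is the decay rate of the corresponding mode in continuous
time. Thus a spectral gap for the continuous-time chain yields an absolute
spectral gap for $P$, at the cost of a factor of at most $m+1$.

\section{Two applications}\label{s:applications}

\subsection{Application: single-site chains for spin systems}

Let $\Omega\subseteq\{1,\ldots,q\}^V$, where $q\geq2$ and $|V|\geq2$. A
transition selects $v\in V$ uniformly and redraws the spin at $v$ from a
positive distribution on the admissible spins. This distribution may depend on
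$v$ and on the other spins in any way. Theorem~\ref{main} applies with
$d=\min\{q,|V|\}$, so every eigenvalue satisfies $\re\lambda\geq-1+2/d$. In
particular, such a chain on a two-spin system never has a negative eigenvalue.

For example, take the Potts model on a graph, with the vertex $v$ updated at
its own inverse temperature $\beta_v$. Comparing with the Gibbs distribution
at inverse temperature $\beta$, we may take
$\ln\kappa=\max_v|\beta_v-\beta|\deg(v)$. For $q=2$ the eigenvalues lie in the
ellipse with major axis $[0,1]$ and imaginary semi-axis
$\frac12\tanh(\frac12\ln\kappa)$, on every graph.

With more spins, negative eigenvalues do arise from single-site updates. Take
the spins to be the elements of $\mathbb{F}_4$, and give $\mathbb{F}_4^3$ the
Hermitian form $\langle x,y\rangle=\sum_jx_jy_j^2$. Let $V$ consist of the $12$
vectors with $\langle v,v\rangle=1$ whose first nonzero entry is $1$. For
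$\sigma\in\mathbb{F}_4^V$ put $x=\sum_v\sigma(v)v$, and let the update at $v$
choose the unique spin which makes $\langle x,v\rangle=0$. Any update which
changes $x$ also changes $\langle x,x\rangle\in\{0,1\}$. If
$\langle x,x\rangle=1$ then two updates fix $x$ and one sends it to $0$. If
$x\neq0$ and $\langle x,x\rangle=0$ then four updates fix $x$. So, on
functions which vanish when $x=0$ and otherwise depend only on
$\langle x,x\rangle$, the chain acts as
$\frac1{12}\left[\begin{smallmatrix}2&9\\8&4\end{smallmatrix}\right]$.
This matrix has the eigenvalue $(3-\sqrt{73})/12<-0.46$. An eigenvalue with
real part below $-0.46$ remains after a small perturbation which makes all the
update probabilities positive. The bound for $q=4$ is $-1/2$.

\subsection{Application: contingency tables}

The heat-bath chain for contingency tables (see \cite[Section~2.2]{DGU})
selects a random $2\times2$ subtable and refills it uniformly, preserving its
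margins. Suppose that the refilling is inexact, each probability being correct
up to a factor in $[1-\eps,1+\eps]$, where $\eps<1$. We assume that the errors
do not depend on the old contents of the subtable except through its margins.
Then (\ref{kappa}) holds with $\kappa=(1+\eps)/(1-\eps)$, and so
\[
\re\lambda\ \geq\ -\frac{\eps^2}{\bigl(1+\sqrt{1-\eps^2}\bigr)^2}
\]
for all dimensions and margins. If the entries of the tables are bounded by
$k\geq1$ then the width is at most $k+1$. In that case
$\re\lambda\geq-(k-1)/(k+1)$, however large the errors are.

\section{An inequality for a single update}\label{s:inequality}

We replace the inner product used in~\cite{DGU} by the numerical range in a
weighted $\ell^p$ space, in the sense of Lumer~\cite{lumer} and
Bauer~\cite{bauer}. The weights are a power $\pi^\eta$ of the reference
distribution, and both $p$ and $\eta$ are chosen separately for each tangent
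to the ellipse.

Assume that $\kappa>1$ and fix $\phi\in(0,\pi/2)$. Write $c=\cos\phi$,
$s=\sin\phi$, and
\[
g_\delta=c+i\delta s,\qquad g_\gamma=c+i\gamma s,\qquad
\omega=T\cos2\phi-iS\sin2\phi .
\]
If $z=1-S+S\cos\psi+iT\sin\psi$ then
$\re(\omega z)=T(1-S)\cos2\phi+ST\cos(\psi-2\phi)$. Therefore
\begin{equation}\label{support}
h:=\max_{z\in\E(\kappa,d)}\re(\omega z)=\re(\omega g_\delta g_\gamma)
=T(c^2+\delta\gamma s^2)\in(0,T].
\end{equation}
Our aim is to show that $\re(\omega\lambda)\leq h$ for each eigenvalue
$\lambda$.

For the first two lemmas we assume that $d\geq3$. Then
$0<\delta\leq\gamma<1$, and either $m=\sqrt\kappa$ and $\delta=\gamma$, or
$m=d-1$ and $\delta\geq1/3$. In both cases
\begin{equation}\label{close}
\gamma-\delta\leq2\delta\gamma.
\end{equation}
For $t\in\{\delta,\gamma\}$ let $D_t=tT+(1-t^2)c^2$, and define
\[
\eta=\frac{(1-\gamma^2)D_\delta}{(1-\delta^2)D_\gamma},\qquad
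\zeta=\frac{h}{(1-\delta^2)s^2D_\gamma},\qquad p=1+\eta+2T\zeta.
\]
Then
\begin{equation}\label{eta}
1-\eta=\frac{2ST(\gamma-\delta)}{(1-\delta^2)D_\gamma}.
\end{equation}
Hence $0<\eta\leq1$, with $\eta=1$ exactly when $\delta=\gamma$, and
$p>1+\eta\geq2\eta$. For complex $u$ let
\[
F(u)=\re(\omega g_\gamma/u)-h,\qquad G(u)=h-\re(\omega g_\delta u).
\]
As $p>1$, the function $|u|^pF(u)$ extends continuously to $u=0$, with value
$0$. Where the denominators are nonzero, put
\[
U(u)=\frac{\omega g_\gamma}{u\,F(u)},\qquad
V(u)=-\frac{\eta\,\omega g_\delta u}{G(u)},
\]
so that
\begin{equation}\label{realparts}
\re U=1+h/F,\qquad \re V=\eta-\eta h/G.
\end{equation}
We begin with some computations at the points $u_\eps=e^{-i\eps\phi}$,
$\eps=\pm1$, which we also write as $u_+$ and $u_-$.

\begin{lemma}\label{l:constants}
Suppose that $d\geq3$. For $\eps=\pm1$ the following hold.
\begin{itemize}
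\item[\emph{(a)}] $F(u_\eps)=(\eps-\delta)s^2D_\gamma$ and
$G(u_\eps)=(\eps+\gamma)s^2D_\delta$,
\item[\emph{(b)}] $U(u_\eps)+V(u_\eps)=p$,
\item[\emph{(c)}] $\re U(u_-)\leq p/2$,
\item[\emph{(d)}] $(p-2)\,|\omega g_\gamma|^2\leq p\,h^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Multiplying out gives
\begin{equation}\label{omegag}
\omega g_\gamma=c\bigl(T-\delta(1-\gamma^2)s^2\bigr)-isD_\gamma,
\end{equation}
and the same holds with $\delta$ and $\gamma$ interchanged. Let
\[
K_\eps=\tfrac12\eps(\gamma-\delta)-\delta\gamma-(1+\eps\gamma)(1-\eps\delta)c^2.
\]
Multiplying by $c+i\eps s$ and $c-i\eps s$ respectively, we obtain
\begin{align*}
\omega g_\gamma/u_\eps&=h+(\eps-\delta)s^2D_\gamma+isc\,(1-\eps\gamma)K_\eps,\\
\omega g_\delta u_\eps&=h-(\eps+\gamma)s^2D_\delta+isc\,(1+\eps\delta)K_\eps.
\end{align*}
This proves (a). It also shows that the imaginary parts of $U(u_\eps)$ and
$V(u_\eps)$ cancel, by the choice of $\eta$. From (\ref{realparts}) we have
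\[
\re U(u_\eps)=1+(\eps+\delta)\zeta,\qquad
\re V(u_\eps)=\eta-(\eps-\gamma)\zeta,
\]
and (b) follows. Next, use (\ref{eta}), the bound $h\geq T\delta\gamma s^2$
and (\ref{close}) to see that
\[
\re V(u_-)-\re U(u_-)=(2+\gamma-\delta)\zeta-(1-\eta)\geq
\frac{T\,(2\delta\gamma-\gamma+\delta)}{(1-\delta^2)D_\gamma}\geq0 .
\]
Together with (b), this gives (c).

For (d), write $D=D_\gamma$ and $\Delta=\gamma-\delta$. If
$\omega g_\gamma=x-iy$ then $h=xc+\delta ys$, so
$x^2+y^2-h^2=(1-\delta^2)y^2+(xs-\delta yc)^2$. By (\ref{omegag}) we have
$y=sD$ and $xs-\delta yc=\Delta Ssc$. This gives the first identity below,
and the others follow by expanding the definitions:
\begin{align*}
|\omega g_\gamma|^2-h^2&=s^2\bigl((1-\delta^2)D^2+\Delta^2S^2c^2\bigr),\\
p-2&=\frac{2T(h-\Delta Ss^2)}{(1-\delta^2)s^2D},\\
2h&=T\bigl(2D+\Delta\gamma(c^2-s^2)\bigr),\\
\gamma(1-\delta^2)D-2\Delta S^2&=(1-\gamma^2)\bigl(T-\gamma(1-\delta^2)s^2\bigr).
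\end{align*}
By the first three identities,
\begin{align*}
ph^2-(p-2)|\omega g_\gamma|^2
&=Th\bigl(2D+\Delta\gamma(c^2-s^2)\bigr)
 -2T(h-\Delta Ss^2)\Bigl(D+\frac{\Delta^2S^2c^2}{(1-\delta^2)D}\Bigr)\\
&\geq T\Delta\Bigl(\gamma h(c^2-s^2)+2Ss^2D
 -\frac{2h\Delta S^2c^2}{(1-\delta^2)D}\Bigr).
\end{align*}
By the fourth, and since $(1-\gamma^2)c^2=D-\gamma T$, the last expression
equals
\[
\frac{T\Delta}{(1-\delta^2)D}
\Bigl((1-\gamma^2)Thc^2+(1-\delta^2)s^2\bigl[2SD^2-\gamma h(2D-\gamma T)\bigr]\Bigr).
\]
As $2S\geq1$, $h\leq T$ and $D\geq\gamma T$, the quantity in square brackets
is at least $(D-\gamma T)^2$. This proves (d).
\end{proof}

The next lemma is the main step. Equality holds in it at $u_+$ and at $u_-$.

\begin{lemma}\label{l:key}
Suppose that $d\geq3$, and let $C=F(u_+)/G(u_+)^\eta>0$. Then for all
$u\in\mathbb{C}$,
\[
|u|^pF(u)\leq
\begin{cases}
-C\,m^{1-\eta}\kappa^\eta\,|G(u)|^\eta&\text{if }G(u)\leq0,\\
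\phantom{-}C\,G(u)^\eta&\text{if }G(u)>0.
\end{cases}
\]
\end{lemma}

\begin{proof}
First suppose that $G(u)\leq0$. Then $u\neq0$, because $G(0)=h$. Put
\[
v=u/u_-,\qquad r=|u|=|v|,\qquad X=F(u)/F(u_-),\qquad Y=G(u)/G(u_-).
\]
By Lemma~\ref{l:constants}(a) and (\ref{params}), we have $F(u_-)=-mF(u_+)$
and $G(u_-)=-(m/\kappa)G(u_+)$. So $Y\geq0$, and we must prove that
$r^pX\geq Y^\eta$. With $U=U(u_-)$ and $V=V(u_-)$,
\[
X=1+\re\bigl(U(v^{-1}-1)\bigr),\qquad \eta Y=\eta+\re\bigl(V(v-1)\bigr).
\]

If $p\leq2$, we use $U+V=p$ to write
\begin{equation}\label{smallp}
r^2X=(1-\tfrac p2)\,r^2+\eta Y+(\tfrac p2-\eta)+(\tfrac p2-\re U)\,|v-1|^2 .
\end{equation}
The last term is nonnegative by Lemma~\ref{l:constants}(c). The other three
have sum at least $r^{2-p}Y^\eta$, by the weighted AM--GM inequality, as
required.

If $p>2$, we prove the stronger inequality
\begin{equation}\label{largep}
r^pX\geq1-\eta+\eta Y.
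\end{equation}
Let $\alpha_1=1-\re U=h/|F(u_-)|$ and $\alpha_2=\re V-1=\alpha_1+p-2$. Both are
positive. The left side of (\ref{largep}) minus the right side equals
\[
\alpha_1r^p+\alpha_2+\re\bigl((r^{p-1}\overline U-rV)\,v/r\bigr),
\]
so it suffices to show that $|r^{p-1}\overline U-rV|\leq\alpha_1r^p+\alpha_2$.
Let $t=r^p$ and $\beta=1-2/p\in(0,1)$. Using
$t^{\pm\beta}\leq1+\beta(t^{\pm1}-1)$ and $|\overline U-V|=\alpha_1+\alpha_2$,
we find that
\begin{align*}
t^{-1}|r^{p-1}\overline U-rV|^2
&=|U|^2t^\beta+|V|^2t^{-\beta}-2\re(UV)\\
&\leq(\alpha_1+\alpha_2)^2+\beta|U|^2(t-1)+\beta|V|^2(t^{-1}-1),\\
t^{-1}(\alpha_1r^p+\alpha_2)^2
&=(\alpha_1+\alpha_2)^2+\alpha_1^2(t-1)+\alpha_2^2(t^{-1}-1).
\end{align*}
Now $\alpha_2^2-\alpha_1^2=(p-2)(\alpha_1+\alpha_2)=\beta(|V|^2-|U|^2)$. Hence
the third line exceeds the second by $(\alpha_1^2-\beta|U|^2)(t+t^{-1}-2)$,
which is nonnegative by Lemma~\ref{l:constants}(d). This proves
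(\ref{largep}), and with it the first case of the lemma. From (\ref{smallp})
and (\ref{largep}) we also see that
\begin{equation}\label{separate}
\text{if $\eta<1$ and $G(u)\leq0$ then $F(u)<0$.}
\end{equation}

In the second case we may assume that $u\neq0$ and $F(u)>0$. If
$\delta=\gamma$ then $\eta=1$, $G(u)=-F(1/u)$ and $u_+=1/u_-$, so the claim is
the first case applied to $1/u$. Suppose from now on that $\delta<\gamma$, so
that $\eta<1$.

The set $\mathcal{D}=\{u\neq0:F(u)>0\}$ is the open disc with centre
$\omega g_\gamma/(2h)$ whose boundary passes through $0$. Put
\[
N(z)=\tfrac12(|z|+\re z),\qquad Z=\omega^2g_\delta g_\gamma/h^2 .
\]
The minimum of $G$ on the closure of $\mathcal{D}$ is $h(1-N(Z))$. It is
positive by (\ref{separate}), and so $N(Z)<1$.

The function $\Phi(u)=|u|^pF(u)G(u)^{-\eta}$ is continuous on the closed disc,
zero on the boundary and positive inside. Hence its maximum is attained at a
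critical point in $\mathcal{D}$. For $z\in\mathbb{C}$, the derivative of
$\ln\Phi(ue^{\tau z})$ at $\tau=0$ is $\re\bigl((p-U(u)-V(u))z\bigr)$. So the
critical points are the solutions of $U(u)+V(u)=p$, and $u_+$ is one of them.
Since $\Phi(u_+)=C$, it remains to prove that there is no other.

Let $u\in\mathcal{D}$ be a critical point, and now write $U=U(u)$, $V=V(u)$ and
$x=\re(U-V)$. By (\ref{realparts}), we have $x>1-\eta$ and
$UV=-Z(\re U-1)(\eta-\re V)$. Therefore
\begin{equation}\label{square}
(U-V)^2=p^2+Z\,R(x),\qquad\text{where}\quad R(x)=(x+p-2)(x-p+2\eta).
\end{equation}
As $N(z^2)=(\re z)^2$, it follows that $x^2=N(p^2+ZR(x))$. Suppose that two
critical points give values $x<x'$. Then
\[
0<R(x')-R(x)=(x'-x)\bigl(x'+x-2(1-\eta)\bigr)\leq x'^2-x^2.
\]
But $N$ is subadditive and positively homogeneous, so
\[
x'^2-x^2\leq N(Z)\bigl(R(x')-R(x)\bigr)<x'^2-x^2,
\]
which is impossible. Thus all critical points give the same $x>0$. By
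(\ref{square}) they give the same $U-V$, and hence the same $U$. Finally, $U$
determines $F(u)$ by (\ref{realparts}), and so determines
$u=\omega g_\gamma/(UF(u))$.
\end{proof}

We now return to Markov chains. By (\ref{kappa}), for each update $a$ there is
a function $w_a:\Omega\to[1,\kappa]$ such that $\pi_a$ is proportional to
$\pi w_a$ on each block of $a$. Given exponents $p>1$ and $\eta>0$, and
functions $f,f':\Omega\to\mathbb{C}$, define
\[
[f',f]=\sum_{x:\,f(x)\neq0}\pi(x)^\eta\,|f(x)|^p\,\frac{f'(x)}{f(x)} .
\]
This is linear in $f'$ and jointly continuous, and $[f,f]>0$ for $f\neq0$.
The following lemma includes the case $d=2$.

\begin{lemma}\label{l:update}
There exist $p>1$ and $\eta>0$, depending only on $\kappa$, $d$ and $\phi$,
such that
\[
\re\bigl(\omega\,[P_af,f]\bigr)\leq h\,[f,f]\qquad\text{for all }f:\Omega\to\mathbb{C},
\]
whenever the update $a$ satisfies \emph{(\ref{kappa})} and has blocks of size
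at most $d$. If $m=\sqrt\kappa$ then $\eta=1$.
\end{lemma}

\begin{proof}
Both sides are sums over blocks, so we may assume that $f$ is supported on a
single block $B$. The function $P_af$ is constant on $B$.

First let $d\geq3$, and take $p$ and $\eta$ as above. If $P_af=0$ there is
nothing to prove. Otherwise, multiply $f$ by a complex scalar so that
$P_af=g_\gamma$ on $B$. We must show that
\begin{equation}\label{blocksum}
\sum_{x\in B}\pi(x)^\eta\,|f(x)|^pF(f(x))\leq0 .
\end{equation}
Put $y_x=\pi(x)G(f(x))$. Since $G$ is affine and $G(g_\gamma)=0$, we have
$\sum_{x\in B}w_a(x)y_x=0$. Let $B_+=\{x\in B:y_x>0\}$ and
$B_-=B\setminus B_+$. Then $B_-$ is nonempty and
$\sum_{B_+}y_x\leq\kappa\sum_{B_-}|y_x|$. Either $\eta=1$, or
$|B_+|\leq d-1=m$. In both cases, concavity and subadditivity of
$y\mapsto y^\eta$ give
\[
\sum_{B_+}y_x^\eta\ \leq\ m^{1-\eta}\Bigl(\sum_{B_+}y_x\Bigr)^\eta
\ \leq\ m^{1-\eta}\kappa^\eta\sum_{B_-}|y_x|^\eta .
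\]
Now (\ref{blocksum}) follows from Lemma~\ref{l:key}.

Next let $d=2$, so that $\delta=0$ and $\gamma=\tanh\nu_0$ with
$\nu_0=\frac12\ln\kappa$. Scale $\omega$ and $h$ so that $|\omega|=1$, and put
\[
b=\re\omega,\qquad \theta=\sqrt{b^2+\gamma^2(1-b^2)},\qquad
p=\frac{2}{1-b\theta},\qquad \eta=\frac{1-\theta^2}{1-b\theta}.
\]
Then $|b|<\theta<1$, and $h=(\theta+b)/2$ by (\ref{support}). If $|B|=1$ the
claim is that $b\leq h$, which is true. So let $B=\{x,y\}$. By continuity we
may assume that $f(x)f(y)\neq0$. Define real numbers $\mu,\nu,\sigma,\psi$ by
\[
e^{2\mu}=\frac{\pi(x)^\eta|f(x)|^p}{\pi(y)^\eta|f(y)|^p},\qquad
e^{2\nu}=\frac{\pi_a(y)}{\pi_a(x)},\qquad e^{\sigma+i\psi}=\frac{f(y)}{f(x)},
\]
and let $\xi=\mu+\nu+\sigma$. Then
\[
\frac{[P_af,f]}{[f,f]}=
\frac{\cosh(\mu-\nu)+\cosh(\xi+i\psi)}{\cosh(\mu-\nu)+\cosh(\mu+\nu)} .
\]
So we need $\re(\omega\cosh(\xi+i\psi))\leq K$, where
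$K=h\cosh(\mu+\nu)+(h-b)\cosh(\mu-\nu)\geq\theta$. By Cauchy--Schwarz the left
side is at most $(\sinh^2\xi+b^2)^{1/2}$. It therefore suffices to prove that
$|\xi|\leq Y$, where $Y=Y(\mu,\nu)>0$ is defined by $\sinh^2Y=K^2-b^2$.

We claim that $Y$ is convex. Expanding $K^2$ shows that
\begin{align*}
\cosh2Y={}&\bigl(1-2b^2+h^2+(h-b)^2\bigr)+2h(h-b)(\cosh2\mu+\cosh2\nu)\\
&+h^2\cosh(2\mu+2\nu)+(h-b)^2\cosh(2\mu-2\nu).
\end{align*}
The constant term is at least $1-b^2$. So along any line, $\Psi=\cosh2Y$ has
the form $\sum_j\beta_j\cosh\ell_j$, where the $\ell_j$ are affine, the
$\beta_j$ are positive and $\sum_j\beta_j=1+2\theta^2-2b^2>1$. Two
applications of Cauchy--Schwarz give
\[
(\Psi')^2\leq\Psi''\sum_j\beta_j\frac{\sinh^2\ell_j}{\cosh\ell_j}
=\Psi''\Bigl(\Psi-\sum_j\frac{\beta_j}{\cosh\ell_j}\Bigr)
\leq\Psi''\,(\Psi-1/\Psi).
\]
This says that $(\operatorname{arcosh}\Psi)''\geq0$, proving the claim.

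At $(0,\nu_0)$ we have $K=\theta\cosh\nu_0$ and
$\nabla K=(b,\theta)\sinh\nu_0$, so $Y=\nu_0$ and $\nabla Y=(b\theta,\theta^2)$.
As $Y$ is convex and $Y(-\mu,-\nu)=Y(\mu,\nu)$, we obtain
\[
Y(\mu,\nu)\geq(1-\theta^2)\nu_0+|b\theta\mu+\theta^2\nu| .
\]
On the other hand, $2\mu=-p\sigma-\eta\ln(\pi(y)/\pi(x))$, and so
\[
\xi-b\theta\mu-\theta^2\nu
=(1-\theta^2)\Bigl(\nu-\tfrac12\ln\frac{\pi(y)}{\pi(x)}\Bigr).
\]
By (\ref{kappa}), this has modulus at most $(1-\theta^2)\nu_0$. Hence
$|\xi|\leq Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i) and (ii)]
We may assume that $\kappa>1$, since the case $\kappa=1$ follows by taking a
limit. Let $Pf=\lambda f$ with $f\neq0$. The spectrum of $P$ is closed under
complex conjugation. So by (\ref{support}) and continuity, it suffices to show
that $\re(\omega\lambda)\leq h$ for each $\phi\in(0,\pi/2)$. Under the
hypothesis of (i), Lemma~\ref{l:update} gives
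\[
\re(\omega\lambda)\,[f,f]=\sum_a\rho(a)\re\bigl(\omega[P_af,f]\bigr)\leq h\,[f,f],
\]
which proves (i).

We turn to (ii), and write $f_a=P_af$. If $m=\sqrt\kappa$ then (ii) follows
from (i) with $d=\infty$, so assume that $m=d-1$.

First let $d\geq3$, and suppose for a contradiction that
$\re(\omega\lambda)>h$. Let $k=1/\eta\geq1$ and define
\[
H_a(x)=|f_a(x)|^{pk}\,G\bigl(g_\gamma f(x)/f_a(x)\bigr),
\]
with $H_a(x)=0$ when $f_a(x)=0$. Since $G$ is affine and $G(g_\gamma)=0$, the
function $\pi w_aH_a$ sums to zero over each block of $a$. Therefore
\begin{equation}\label{zero}
\sum_x\pi(x)H(x)=0,\qquad\text{where}\quad H(x)=\sum_a\rho(a)w_a(x)H_a(x).
\end{equation}
If $f(x)=0$ then $H(x)\geq0$, as $G(0)=h$. We will contradict (\ref{zero}) by
showing that $H(x)>0$ whenever $f(x)\neq0$.

Fix such a state $x$, and let $t_a=\re(\omega f_a(x)/f(x))-h$. Write
$t_a^\pm$ for the positive and negative parts of $t_a$, and let
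$\tau_\pm=\sum_a\rho(a)t_a^\pm$. Then $\tau_+-\tau_-=\re(\omega\lambda)-h>0$.
If $f_a(x)\neq0$ then $t_a=F(u)$ for $u=g_\gamma f(x)/f_a(x)$. Raising the
inequalities of Lemma~\ref{l:key} to the power $k$, and using
$1\leq w_a\leq\kappa$, we get
\[
w_a(x)H_a(x)\geq C^{-k}\,|g_\gamma f(x)|^{pk}
\Bigl((t_a^+)^k-m^{1-k}(t_a^-)^k\Bigr).
\]
This also holds if $f_a(x)=0$, since then $t_a<0$. If no $t_a$ is negative
then $H(x)>0$. Otherwise the updates with $t_a>0$ have total probability at
most $1-1/d=m/d$. By Jensen's inequality, and then by the bound
$\rho(a)\geq1/d$,
\[
\sum_a\rho(a)(t_a^+)^k\geq(d/m)^{k-1}\tau_+^k,\qquad
\sum_a\rho(a)(t_a^-)^k\leq d^{k-1}\sum_a\bigl(\rho(a)t_a^-\bigr)^k\leq d^{k-1}\tau_-^k .
\]
As $\tau_+>\tau_-$, we again have $H(x)>0$, as required.

Finally let $d=2$. Since $0$ and $1$ lie in $\E(\kappa,2)$, we may assume that
$P=(P_1+P_2)/2$ and $\lambda\neq0$. Put $z=2\lambda-1$. Applying $P_1$ and
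$P_2$ to $f_1+f_2=2\lambda f$ gives $P_1f_2=zf_1$ and $P_2f_1=zf_2$. By
symmetry we may assume that $f_2\neq0$. The first update satisfies
(\ref{kappa}) with constant $\kappa^2$ relative to the distribution $\pi'$
proportional to $\pi w_2$. Apply Lemma~\ref{l:update} to this update, with
parameters $(\kappa^2,\infty)$ and reference distribution $\pi'$; here
$\eta=1$. The matrix $P_2$ averages over its blocks with respect to $\pi'$,
and $f_2$ is constant on these blocks, so
\[
[P_1f_2,f_2]=[P_2P_1f_2,f_2]=z^2\,[f_2,f_2].
\]
It follows as before that $z^2\in\E(\kappa^2,\infty)$. By (\ref{boundary}),
this region is the image under squaring of the ellipse with centre $0$ and
semi-axes $1$ and $(\kappa-1)/(\kappa+1)$. That ellipse is symmetric about
$0$, so it contains $z$. Hence $\lambda=(1+z)/2\in\E(\kappa,2)$.
\end{proof}

\section{Extremal chains}\label{s:extremal}

In our examples each state has a \emph{level} $\ell\in\mathbb{Z}_n$, where
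$n\geq2$. Each block consists of some \emph{tails}, all at one level $\ell$,
and a single \emph{head} at level $\ell+1$. Suppose that each state is a tail
with probability $(1+\delta)/2$ under $\rho$, and that resampling a block
selects its head with probability $(1+\gamma)/2$. If $\phi$ is a multiple of
$\pi/n$, then $e^{2i\phi\ell}$ is an eigenvector of $P$ with eigenvalue
\begin{equation}\label{levels}
\Bigl(\frac{1+\delta}2+\frac{1-\delta}2\,e^{-2i\phi}\Bigr)
\Bigl(\frac{1-\gamma}2+\frac{1+\gamma}2\,e^{2i\phi}\Bigr).
\end{equation}
This is the boundary point (\ref{boundary}). Such a chain needs $m$ tails per
head on average, which is easy to arrange when $m=d-1$. For other values of
$m$ we use blocks of two sizes and a non-uniform distribution $\pi$.

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
We may assume that $d$ is finite, since $\E(\kappa,\infty)=\E(\kappa,d)$ for
large $d$. Let $\Lambda$ be the set of all eigenvalues of $\kappa$-heat-bath
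chains of width at most $d$. If $P$ and $P'$ are two such chains and
$0\leq t\leq1$, then $t\,P\otimes I+(1-t)\,I\otimes P'$ is another, relative
to the product of the reference distributions. Hence $\Lambda$ is convex. For
the first assertion it is therefore enough to show that the closure of
$\Lambda$ contains the boundary of $\E(\kappa,d)$.

Suppose first that $\kappa\geq(d-1)^2$, so that $m=d-1$. Let
$\Omega=\mathbb{Z}_n\times\{1,\ldots,d\}$, and let $\rho$ be uniform on
$\mathcal{L}=\{1,\ldots,d\}$. The blocks of the update $a$ are the sets
\begin{equation}\label{example}
\{(\ell,b):b\neq a\}\cup\{(\ell+1,a)\},\qquad\ell\in\mathbb{Z}_n,
\end{equation}
and $\pi_a(\ell,b)$ is proportional to $\kappa$ if $b=a$, and to $1$
otherwise. Then (\ref{kappa}) holds with $\pi$ uniform. Each state is a tail
with probability $m/(m+1)=(1+\delta)/2$, and each head is selected with
probability $\kappa/(\kappa+m)=(1+\gamma)/2$. As $n$ varies, (\ref{levels})
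gives a dense set of boundary points.

Taking $n=2$ and $\phi=\pi/2$ gives the eigenvalue $-\delta\gamma$. In this
case $P((\ell,b),(\ell+1,b))=0$, while for $b\neq b'$,
\[
P\bigl((\ell,b),(\ell,b')\bigr)=\frac{d-2}{d(\kappa+d-1)},\qquad
P\bigl((\ell,b),(\ell+1,b')\bigr)=\frac{\kappa+1}{d(\kappa+d-1)}.
\]
So $P$ is symmetric, which proves the second assertion.

Since $\E(1,d)$ has no interior, it remains to consider $1<\kappa<(d-1)^2$.
Choose integers $0<r<k$ such that $m_0=(d-1)^{r/k}\leq\sqrt\kappa$. Each state
will have a \emph{type} $t\in\{0,\ldots,k-1\}$ as well as a level. Let $t'$ be
the residue of $t+r$ modulo $k$, and put
\[
v_t=(d-1)^{t/k},\qquad
e_t=\begin{cases}1&\text{if }t+r<k,\\ d-1&\text{otherwise.}\end{cases}
\]
Then $e_tv_{t'}=m_0v_t$ for every $t$. For a large integer $M$, let
$N_t=\lceil M/v_t\rceil$. Let $\Omega$ have $N_{t'}+e_tN_t$ states of type
$t'$ at each level, and let $\pi$ be proportional to $v_t$ on states of type
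$t$.

An update is any partition of $\Omega$, with designated heads, of the
following kind. For each $\ell$ and $t$ there are exactly $N_t$ blocks which
consist of a head of level $\ell+1$ and type $t$, and $e_t$ tails of level
$\ell$ and type $t'$. Such partitions exist by the choice of $\Omega$, and we
let $\rho$ be uniform on them. Let $\pi_a$ be proportional to $m_0^2\pi$ on
the heads of $a$, and to $\pi$ on its tails. This is a $\kappa$-heat-bath
chain of width at most $d$.

In every block, the head is selected with probability
\[
\frac{m_0^2v_t}{m_0^2v_t+e_tv_{t'}}=\frac{m_0}{m_0+1}.
\]
By symmetry, a state of type $t'$ is a tail with probability
$e_tN_t/(N_{t'}+e_tN_t)$, which tends to $m_0/(m_0+1)$ as $M\to\infty$. The
functions of level and type form a $P$-invariant space of dimension $nk$, and
the matrix of $P$ on this space converges as $M\to\infty$. The limit has the
eigenvalues (\ref{levels}), with both $\delta$ and $\gamma$ replaced by
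$(m_0-1)/(m_0+1)$. By continuity of eigenvalues, these points lie in the
closure of $\Lambda$. Letting $m_0$ approach $\sqrt\kappa$ and varying $n$
completes the proof.
\end{proof}

\subsection{Mixtures of stochastic idempotent matrices}

Following~\cite{DGU}, call a stochastic idempotent matrix an \emph{SI matrix}.
By \cite[Corollary~4.6]{DGU}, the SI matrices with no zero columns are, up to
reordering the states, the direct sums of positive stochastic matrices with
identical rows. These are exactly the matrices $P_a$ of (\ref{general}), so
Theorem~\ref{main} describes the eigenvalues of their mixtures.

\begin{corollary}\label{c:SI}
Let $d\geq2$ be an integer, and let $P$ be a convex combination of SI matrices
with no zero columns. Suppose that each of these matrices has at most $d$
nonzero entries in each row, or that each coefficient is at least $1/d$. Then
every eigenvalue of $P$ satisfies $|\lambda-1/d|\leq1-1/d$. Under the first
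hypothesis, every interior point of this disc occurs.
\end{corollary}

\begin{proof}
We have $T\leq S\leq(1+\delta)/2\leq1-1/d$, so the disc contains
$\E(\kappa,d)$ for all $\kappa$. Both $S$ and $T$ tend to $1-1/d$ as
$\kappa\to\infty$.
\end{proof}

(The inclusion in this limiting case can also be obtained by the classical
arguments of Gershgorin and Ostrowski; see \cite[Chapter~6]{HJ}.)

It is stated in \cite[Theorem~4.7]{DGU} that a chain which is reversible with
respect to a positive distribution $\pi$ is a heat-bath chain if and only if
its transition matrix is a nonnegative combination of SI matrices with no zero
columns. The ``if'' direction is false. With $n=2$, $d=3$ and $\kappa=4$, the
chain (\ref{example}) has transition matrix
\[
P=\frac1{18}\left[\begin{array}{cccccc}
6&1&1&0&5&5\\
1&6&1&5&0&5\\
1&1&6&5&5&0\\
0&5&5&6&1&1\\
5&0&5&1&6&1\\
5&5&0&1&1&6
\end{array}\right].
\]
This matrix is symmetric, and is the average of three SI matrices with no zero
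columns. But $(1,1,1,-1,-1,-1)^T$ is an eigenvector with eigenvalue $-1/9$, so
$P$ is not a heat-bath chain for any choice of blocks. The proof
in~\cite{DGU} uses the reversibility of each $P_a$ with respect to $\pi$,
which does not follow from that of $P$. It is correct once this is added as a
hypothesis, and \cite[Lemma~1.2]{DGU} is not affected.

Our example has width three and three updates. We finish by showing that
neither number can be reduced.

\begin{lemma}
Suppose that the chain \emph{(\ref{general})} is reversible with respect to
$\pi:\Omega\to(0,1]$. If it has width at most two, or at most two updates,
then it is a heat-bath chain.
\end{lemma}

\begin{proof}
We may assume that $\rho$ is positive. Let $Q_a$ be obtained from $P_a$ by
replacing $\pi_a$ with $\pi$. We show that $P$ equals $Q=\sum_a\rho(a)Q_a$.

Suppose that the width is at most two. For $x\neq y$, both $P(x,y)+P(y,x)$ and
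$Q(x,y)+Q(y,x)$ equal the probability that $\{x,y\}$ is a block. Since $P$ and
$Q$ are both reversible with respect to $\pi$, they agree off the diagonal,
and hence everywhere.

Now suppose that there are two updates; a single update may be counted twice.
Let $B$ be a block of the first update which is not contained in a block of
the second. If $x,y\in B$ lie in different blocks of the second update, then
detailed balance gives $\pi(x)\pi_1(y)=\pi(y)\pi_1(x)$. These pairs connect
$B$, so $P_1=Q_1$ on $B$. The same holds with the updates interchanged.

Fix $x\in\Omega$, and let $B_1$ and $B_2$ be its blocks. If neither contains
the other, then $P$ and $Q$ agree in row $x$ by the above. If
$B_1\subsetneq B_2$ then $P_2=Q_2$ on $B_2$. So $P_2$, and therefore $P_1$,
satisfies detailed balance on $B_1$, which forces $P_1=Q_1$ there. The case
$B_2\subsetneq B_1$ is symmetric. If $B_1=B_2$ then the restriction of $P$ to
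this set is stochastic and has identical rows. By detailed balance these rows
are proportional to $\pi$, so again $P$ and $Q$ agree in row $x$.
\end{proof}

\end{document}
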